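\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\eps}{\varepsilon}
\newcommand{\Per}{\operatorname{Per}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{An isoperimetric law for optimal pruning of weakly diffusing anthracnose under an observation threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we study the shape of optimal pruning strategies in the anthracnose model of Fotsa Mbogne and Thron. That model allows pruning only when the $L^2$ norm of the infection reaches a threshold, so it may pay to leave part of the plantation infected. We take spatially uniform coefficients, costs and initial data, a fixed chemical control, and diffusivity $\eps^2$. Under a nondegeneracy condition, which we show to be generic, the unpruned regions converge along subsequences as $\eps\to0$. The limits minimize a weighted sum of relative perimeters, subject to prescribed volumes and inclusions. The optimal cost equals its value without diffusion, plus $\eps$ times this minimum, plus $o(\eps)$. The weights are positive and independent of the domain. We also show that, for almost all costs and every $\eps>0$, all optimal strategies take only the values $0$ and $1$, although this fails in the spatially-averaged model. In an explicit example on a square plantation, the limiting strategy spares a shrinking quarter-disk at one corner.
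\end{abstract}

\section{Introduction}

Anthracnose is a fungal disease of coffee and other crops, which growers fight with fungicides and by removing infected material. A reaction-diffusion model with chemical control was introduced in \cite{fotsa}. Fotsa Mbogne and Thron \cite{FT} added pruning, in the form of multiplicative pulses that can be applied only when the infection is observable, meaning that its $L^2$ norm reaches a threshold. They computed optimal pulses for threshold zero, and found that a uniform plantation is then treated uniformly.

With a positive threshold, a grower who removes all the infection may lose the right to prune at the next date. It can be cheaper to keep a \emph{sentinel} of infected plants. We ask what shape this sentinel should have. The cost contains no geometric term. Nevertheless, for generic spatially uniform data and weak diffusion, the answer is given by an isoperimetric problem for a partially nested family of sets (Theorem~\ref{main}).

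Shapes of optimal controls have been studied in several related models. Almeida et al.\ \cite{almeida} use symmetrization to locate a time-independent protection zone in a symmetric field. Bang-bang theorems for bilinear parabolic problems are proved in \cite{mazari}. For logistic populations, weak diffusion makes the optimal resource sets fragment \cite{MRB,MNP}, which is the opposite of what happens here. Geometric problems also arise from the control of invasion fronts \cite{BCS,BMS}, where a nonlinear reaction creates the interface. Our equation is linear, and the interface is created by the threshold.

The closest mathematical precedents are the convergence of heat content and similar nonlocal energies to perimeter \cite{AB,MPPP,EO}, in the tradition of \cite{modica}. With only two pruning dates, our theorem is essentially a result of that kind. With more dates, a transition layer may be cut, diffuse, and be cut again, and the dates that are used are themselves unknown. We treat this with the concentration comparison of Talenti and Bandle \cite{talenti,bandle}, localized near finitely many volumes. The idea of reducing a singular limit to one dimension through an isoperimetric profile is taken from Leoni and Murray \cite{LM}.

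Section~\ref{model} describes the model. Section~\ref{fixed} treats existence and extremality for fixed diffusion. Section~\ref{zero} reduces the problem without diffusion to finite dimensions. Section~\ref{weak} states and proves the main theorem, Section~\ref{examples} gives examples, and Section~\ref{discussion} concludes.

\section{System model}\label{model}

Let $\Omega\subset\R^d$, $d\ge2$, be a bounded connected Lipschitz domain, normalized so that $|\Omega|=1$. Let $0=t_0<\dots<t_N<t_{N+1}=T$ and $h_k=t_{k+1}-t_k$. We call $k=0,\dots,N$ the \emph{dates}. With diffusion matrix $\eps^2I$, the inhibition rate $\theta$ of \cite{FT} satisfies
\begin{align*}
&\partial_t\theta=\alpha(t)\bigl(1-\theta/(1-\sigma u(t))\bigr)+\eps^2\Delta\theta\quad\text{for }t\ne t_k,\\
&\theta(t_k^+,x)=v_k(x)\theta(t_k,x),\qquad \partial_n\theta=0\text{ on }\partial\Omega,\qquad\theta(0,x)=\rho .
\end{align*}
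Here $\alpha$ is the inhibition pressure, $u$ is the chemical control, and $v_k\in L^\infty(\Omega;[0,1])$ is the fraction of the infection left in place at date $k$. Write $\theta_k=\theta(t_k,\cdot)$, $\theta_k^+=v_k\theta_k$ and $\|\cdot\|$ for the $L^2$ norm. A strategy $v=(v_0,\dots,v_N)$ is \emph{admissible} if
\begin{equation}\label{adm}
v_k=1\text{ a.e.}\quad\text{or}\quad\|\theta_k\|\ge s,\qquad k=1,\dots,N,
\end{equation}
where $s$ is the threshold ($\sigma^*$ in \cite{FT}). Its cost is
\[
J(v)=\int_0^T\!\!\int_\Omega\theta+\sum_{k=0}^Nc_k\int_\Omega(1-v_k)\theta_k+C_f\int_\Omega\theta(T,\cdot).
\]
We attach the unit costs $c_k$ to dates, whereas \cite{FT} numbers them by intervention; the two conventions agree for constant costs. The infimum of $J$ over admissible strategies is denoted $J^*(\eps)$. The following conditions are assumed throughout.

\textbf{(H1):} $\alpha\ge0$ and $u\in[0,1]$ are fixed bounded measurable functions of $t$, $0\le\sigma<1$, and $\alpha$ has positive integral on each $[t_k,t_{k+1}]$.

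\textbf{(H2):} $\rho\in(0,1]$, $s>0$, $c_k\ge0$ and $C_f\ge0$ are constants.

Let $S_t$ be the Neumann heat semigroup. It is self-adjoint and preserves order, constants and integrals. For $t>0$ it is compact and injective on $L^2$, and its range consists of real analytic functions. Put $H_k=S_{\eps^2h_k}$ and $A(t,t')=\exp(-\int_t^{t'}\alpha/(1-\sigma u))$. Then
\begin{equation}\label{rec}
\theta_{k+1}=a_kH_k\theta_k^++b_k,\qquad a_k=A(t_k,t_{k+1}),\quad b_k=\int_{t_k}^{t_{k+1}}\alpha(t)A(t,t_{k+1})\,dt .
\end{equation}
Since $0<b_k\le1-a_k$, we have $\beta\le\theta_k\le1$ with $\beta=\min(\rho,b_0,\dots,b_N)>0$. The cost depends only on the \emph{masses} $\mu_k=\int_\Omega\theta_k^+$:
\begin{equation}\label{cost}
J=J_c+\sum_{k=0}^N\gamma_k\mu_k,\qquad\gamma_k=\int_{t_k}^{t_{k+1}}A(t_k,t)\,dt+a_kc_{k+1}-c_k ,
\end{equation}
where $c_{N+1}=C_f$ and $J_c$ does not depend on $v$, $s$ or $\eps$.

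\section{Optimal control with fixed diffusion}\label{fixed}

\subsection{Averaged model}

The averaged model is obtained by requiring each $v_k$ to be constant in space. Its admissible set is compact, and we call its minimal cost $J_{\rm av}$. By \emph{constant data} we mean $u=0$, $\alpha$ constant, $h_k=h$ and $c_k=C_f=c<1/\alpha$. In that case $a_k=a=e^{-\alpha h}$, $b_k=b=1-a$ and $\gamma_k=\gamma=b(1/\alpha-c)>0$.

\begin{proposition}\label{av}
For constant data with $N=1$ and $b<s<b+a\min(b,\rho)$, the only optimal strategy of the averaged model is $v_0=(s-b)/(a\rho)\in(0,1)$, $v_1=0$.
\end{proposition}

\begin{proof}
If $v_1=1$, then $\mu_0+\mu_1\ge b$. Otherwise (\ref{adm}) requires $\mu_0\ge(s-b)/a$. This bound is less than $b$, and it can be attained with $\mu_1=0$.
\end{proof}

Thus the extremality stated in \cite[Proposition~7]{FT} can fail for a positive threshold. The space-dependent analogue holds for almost all costs, but it needs a different argument.

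\subsection{Space-dependent model}

For $k\le n\le N$ let $\Gamma_{kn}=\gamma_k+a_k\gamma_{k+1}+\dots+a_k\cdots a_{n-1}\gamma_n$. These numbers are all nonzero for almost every $(c_0,\dots,c_N)$, and whenever all $\gamma_k>0$.

\begin{theorem}\label{bang}
For every $\eps>0$ an optimal strategy exists. If no $\Gamma_{kn}$ vanishes, every optimal strategy is $\{0,1\}$-valued a.e. If in addition the averaged model has an optimal strategy that is not $\{0,1\}$-valued, then $J^*(\eps)<J_{\rm av}$ for every $\eps>0$.
\end{theorem}

\begin{proof}
Take a minimizing sequence along which each $\theta_k^+$ converges weakly. By (\ref{rec}), each $\theta_k$ converges strongly. The inequalities $0\le\theta_k^+\le\theta_k$, the alternative (\ref{adm}) and the cost pass to the limit, which proves existence.

Let $v$ be optimal, and suppose that $k$ is the last date at which $v_k$ is not $\{0,1\}$-valued. Some set $B=\{\delta<v_k<1-\delta\}$ has positive measure. Adding $\varphi\in L^\infty(B)$ to $v_k$ changes each $\theta_j$, $j>k$, by a term $\omega_j$ that is linear in $\varphi$. It changes $J$ by $\int q_k\theta_k\varphi$, where
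\[
q_N=\gamma_N,\qquad q_j=\gamma_j+a_jH_j(v_{j+1}q_{j+1}).
\]
Choose a small $\varphi\neq0$ with $\int q_k\theta_k\varphi=0$ and $\int\theta_j\omega_j=0$ for all $j>k$. Let $l$ be the first date after $k$ with $v_l=0$ a.e., or $l=N$ if there is none. By injectivity and analyticity, $\omega_j\ne0$ for $k<j\le l$. Hence these norms $\|\theta_j\|$ strictly increase, while states at later dates do not depend on $v_k$. The new strategy is optimal, and every sufficiently small further perturbation on $B$ is admissible. So $q_k=0$ a.e.\ on $B$, and $q_k\equiv0$ by analyticity.

Suppose that $k\le n<N$ and $v_j=1$ for $k<j\le n$. Then
\[
0=q_k=\Gamma_{kn}+a_k\cdots a_nH_k\cdots H_n(v_{n+1}q_{n+1}).
\]
By injectivity, $v_{n+1}q_{n+1}$ is a nonzero constant, so $v_{n+1}=1$. Induction gives $0=q_k=\Gamma_{kN}$, a contradiction.

Finally, if $J^*(\eps)=J_{\rm av}$, every optimal strategy of the averaged model is optimal in the full model, and is therefore $\{0,1\}$-valued.
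\end{proof}

\section{Optimal control without diffusion}\label{zero}

\subsection{Reduced model}

For a bounded function $f$ on $\Omega$ or on $(0,1)$, let $f^*$ be its nonincreasing rearrangement on $(0,1)$, and let
\[
U[f](y)=\int_0^yf^*=\max_{|F|=y}\int_Ff .
\]
Write $f\prec g$ if $U[f]\le U[g]$, with equality at $y=1$. Since $S_t$ is doubly stochastic, $S_tf\prec f$. If $f\prec g$, integration by parts gives $\int f^*(g^*-f^*)\ge0$, that is,
\begin{equation}\label{maj}
\|f^*-g^*\|^2\le\|g\|^2-\|f\|^2 .
\end{equation}
Suppose also that $f\ge0$, $g=g^*$ and $0\le v\le1$. Since $U[vf]\le\min(U[g],\int vf)$, we have
\begin{equation}\label{cut}
\int vf=\int_0^yg\quad\Longrightarrow\quad vf\prec g\one_{(0,y)} .
\end{equation}

For a vector of \emph{cuts} $m\in[0,1]^{N+1}$, define nonincreasing step functions $\xi=\xi[m]$ on $(0,1)$ by
\begin{equation}\label{red}
\xi_0=\rho,\qquad\xi_k^+=\xi_k\one_{(0,m_k)},\qquad\xi_{k+1}=a_k\xi_k^++b_k .
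\end{equation}
Put $I(m)=J_c+\sum\gamma_k\int\xi_k^+$ and $Q_k(m)=\|\xi_k\|^2$. Call $m$ \emph{feasible} if, for each $k\ge1$, either $m_k=1$ or $Q_k(m)\ge s^2$. The functions $I$ and $Q_k$ are affine on each simplex obtained by fixing the order of the cuts. Minimizing $I$ over feasible vectors therefore amounts to finitely many linear programs.

\begin{proposition}\label{reduce}
For every $\eps\ge0$ and admissible $v$, there is a unique vector $m(v)$ with the same masses as $v$. It is feasible, and $\theta_k\prec\xi_k$, $\theta_k^+\prec\xi_k^+$. Moreover $J^*(\eps)\ge J^*(0)=\min I$.
\end{proposition}

\begin{proof}
If $\theta_k\prec\xi_k$, positivity of $\xi_k$ gives a unique $m_k$ with $\int_0^{m_k}\xi_k=\mu_k$, and $m_k=1$ when $v_k=1$. By (\ref{cut}), $H_k\theta_k^+\prec\theta_k^+\prec\xi_k^+$, which continues the induction. Feasibility follows from (\ref{maj}). When $\eps=0$, any feasible $m$ is realized by nested subsets of $\Omega$ of volumes $m_k$.
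\end{proof}

\subsection{Regular data}

Let $\bar m$ be a minimizer and $\bar\xi=\xi[\bar m]$. Let $\nu_1<\dots<\nu_r$ be the distinct values of the $\bar m_k$ that lie in $(0,1)$, and set
\[
D_i=\{k:\bar m_k=\nu_i\},\qquad K=\{j\in\{1,\dots,N\}:Q_j(\bar m)=s^2\}.
\]
We call the data \emph{regular} if they satisfy

\textbf{(H3):} the minimizer $\bar m$ is unique, and $|K|\le r$.

\begin{proposition}\label{generic}
Fix $s$, $\rho$ and the $a_k$. For almost every $(b_0,\dots,b_{N-1})$, condition (H3) holds for almost every $(c_0,\dots,c_N)$. If $\rho<1$, the same is true within the family $a_k=1-b_k$, which corresponds to $u=0$.
\end{proposition}

\begin{proof}
Partition the cube into relatively open simplices according to the equalities and inequalities among $0,m_0,\dots,m_N,1$. On a simplex of dimension $r$, the cuts take $r$ distinct values in $(0,1)$. There $Q_j$ is a polynomial in $(m,b)$ that does not involve $b_l$ for $l\ge j$. Its derivative in $b_{j-1}$ is $2\int\xi_j>0$ in the first case, and $2\int\xi_j(1-\xi_{j-1}^+)>0$ in the second. Any $r+1$ equations $Q_j=s^2$ therefore have independent differentials. They define a manifold of dimension $N-1$, whose projection to $b$-space is null.

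The feasible mass vectors form a compact set that does not depend on the costs. The minimum of $\gamma\cdot\mu$ on this set is concave in $\gamma$, and the minimizer is unique wherever that function is differentiable. Finally, $c\mapsto\gamma$ is an invertible affine map, and the masses determine the cuts.
\end{proof}

We assume (H3) until the end of Section~\ref{weak}. Uniqueness and piecewise affinity give a constant $C$ such that
\begin{equation}\label{sharp}
|m-\bar m|\le C\bigl(I(m)-J^*(0)\bigr)\quad\text{for feasible }m .
\end{equation}
Let $L_i$ be the set of dates $n$ for which some $k\in D_i$, $k\le n$, has $\bar m_l\ge\nu_i$ for all $k\le l\le n$. By (\ref{red}), the functions $\bar\xi_n^+$ and $\bar\xi_{n+1}$ jump at $\nu_i$ exactly when $n\in L_i$.

Given multipliers $(\lambda_j)_{j\in K}$ and functions $f=(f_k,f_k^+)_k$, define pointwise
\[
\Lambda[f]=J_c-J^*(0)+\sum_k\gamma_kf_k^+-\sum_{j\in K}\lambda_j(f_j^2-s^2).
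\]
For the states of any strategy,
\begin{equation}\label{lag}
J(v)-J^*(0)=\int_\Omega\Lambda[\theta]+\sum_{j\in K}\lambda_j(\|\theta_j\|^2-s^2).
\end{equation}

\begin{lemma}\label{structure}
(a) Every date $n$ between two elements of $D_i$ has $\bar m_n\ge\nu_i$. In particular $L_i$ is an interval.

(b) $|K|=r$, $\bar m_j<1$ for $j\in K$, and the matrix $B_{ji}=\bar\xi_j(\nu_i-)^2-\bar\xi_j(\nu_i+)^2$, $j\in K$, is invertible.

(c) For each $i$ there is $j\in K$ with $j>\max D_i$ and $j-1\in L_i$.

(d) There are unique multipliers such that $\Lambda[\bar\xi]=0$ a.e., and they are positive. We use them from now on.

(e) If $m$ is near $\bar m$, and $m_k=1$ whenever $k\ge1$ and $Q_k(\bar m)<s^2$, then $\int_0^1\Lambda[\xi[m]]\ge0$.
\end{lemma}

\begin{proof}
Split each $D_i$ into blocks, separated by the dates $n$ with $\bar m_n<\nu_i$. Translate the cuts of each block by a small amount. Near $\nu_i$, a state depends only on cuts made since the last separating date, hence on at most one block. So $I$ and the $Q_j$ are affine in these translations.

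Let $K'=\{j\in K:\bar m_j<1\}$. If a small nonzero translation fixed $Q_j$ for all $j\in K'$, then it and its opposite would both be feasible. One of them would not increase $I$, contrary to uniqueness. Therefore
\[
r\le\#\{\text{blocks}\}\le|K'|\le|K|\le r .
\]
Since $B$ is the Jacobian of $(Q_j)_{j\in K}$ with respect to the translations, (a) and (b) follow.

For (c), move only the cut at $k=\max D_i$. This changes $\mu_k$ by an amount of either sign, and changes $I$ by $\Gamma_{kn}$ times that amount, where $n=\max L_i$. It affects $Q_j$ only if $j>k$ and $j-1\in L_i$. If no such $j$ were in $K$, both directions would be feasible, again contrary to uniqueness.

By (b), there are unique $\lambda_j$ with $dI=\sum\lambda_j\,dQ_j$ along translations. A small translation that increases one $Q_j$, $j\in K$, and fixes the others is feasible, so $\lambda_j>0$. Translating $D_i$ changes $\int\Lambda$ at the rate $\Lambda[\bar\xi](\nu_i-)-\Lambda[\bar\xi](\nu_i+)$. Our choice of $\lambda$ thus says exactly that $\Lambda[\bar\xi]$ has no jumps. Its integral is zero, which gives (d).

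For (e), add $\eta_i$ to all $m_k$ with $k\in D_i$. This translates the pattern near $\nu_i$ rigidly. It changes $Q_j$ by $(B\eta)_j$ and, by (d), does not change $\int\Lambda$. A small $\eta$ makes $Q_j=s^2$ for all $j\in K$. The resulting vector is feasible, and there $\int\Lambda=I-J^*(0)\ge0$.
\end{proof}

Let $\mathcal A$ be the class of families $E=(E_0,\dots,E_N)$ of measurable subsets of $\Omega$, taken up to null sets, such that $|E_k|=\bar m_k$ and
\begin{equation}\label{nest}
E_k\subset E_l\quad\text{whenever }\bar m_k\le\bar m_n\text{ for all }n\text{ between }k\text{ and }l\text{ inclusive}.
\end{equation}
Here $k$ may precede or follow $l$. By Lemma~\ref{structure}(a), $E_k$ is the same set for all $k\in D_i$; we call it $E^i$.

For $\eps=0$ and $E\in\mathcal A$, the strategy $v_k=\one_{E_k}$ has states equimeasurable with $\bar\xi_k$ and $\bar\xi_k^+$. Indeed, $\theta_k^+$ is a fixed linear combination of the indicators of the nested sets $E_l\cap\dots\cap E_k$, $l\le k$, and by (\ref{nest}) these have volumes $\min(\bar m_l,\dots,\bar m_k)$. Without diffusion, therefore, every member of $\mathcal A$ is optimal.

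\section{Optimal control with weak diffusion}\label{weak}

\subsection{The limiting problem}

We first define the cost per unit area of the boundary of $E^i$. Given real numbers $z=(z_k)_{k\in D_i}$, define functions of $\zeta\in\R$ by
\begin{equation}\label{cell}
f_0=\rho,\quad f_k^+=\chi_kf_k,\quad f_{k+1}=a_ke^{h_k\partial_\zeta^2}f_k^++b_k,\qquad
\chi_k=\begin{cases}1,&\bar m_k>\nu_i,\\ \one_{(-\infty,z_k)},&\bar m_k=\nu_i,\\0,&\bar m_k<\nu_i.\end{cases}
\end{equation}
As $\zeta\to\pm\infty$, they tend exponentially fast to the values of $\bar\xi$ at $\nu_i\pm$. By Lemma~\ref{structure}(d) we may set
\[
e_i(z)=\int_\R\Lambda[f]\,d\zeta,\qquad\kappa_i=\inf_ze_i(z),\qquad\mathcal F(E)=\sum_{i=1}^r\kappa_i\Per(E^i).
\]
Here $\Per$ is the perimeter relative to $\Omega$, so that $\partial\Omega$ is not counted. The $\kappa_i$ do not depend on $\Omega$ or $d$.

\begin{theorem}\label{main}
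Assume (H1)--(H3).

(i) Each $\kappa_i$ is positive. If $D_i=\{k\}$, and $g_{ij}$ is the jump of $\bar\xi_j$ at $\nu_i$, then
\begin{equation}\label{kappa}
\kappa_i=\sum_{j\in K,\,j>k}\lambda_j\,g_{ij}^2\sqrt{2(t_j-t_k)/\pi}.
\end{equation}

(ii) As $\eps\to0$,
\[
J^*(\eps)=J^*(0)+\eps\min_{\mathcal A}\mathcal F+o(\eps).
\]

(iii) Every sequence of optimal strategies $v^\eps$ with $\eps\to0^+$ has a subsequence along which $v_k^\eps\to\one_{E_k}$ in $L^1(\Omega)$ for all $k$, where $E$ minimizes $\mathcal F$ on $\mathcal A$.
\end{theorem}

The proof occupies the rest of this section. We use the coarea formula, the relative isoperimetric inequality, and compactness and lower semicontinuity for sets of finite perimeter, all as in \cite{AFP}.

\subsection{One-dimensional comparison model}

Fix $p_1,\dots,p_r\ge0$. For small $\eps$, the \emph{windows} $W_i=(\nu_i-\sqrt\eps,\nu_i+\sqrt\eps)$ are disjoint. Let $T_k$ act in each $W_i$ by the Neumann heat flow of diffusivity $p_i^2$ for time $\eps^2h_k$, and as the identity on the rest of $(0,1)$. Given cuts $\tilde m$, define $\tilde\xi$ as in (\ref{red}), but with $\tilde\xi_{k+1}=a_kT_k\tilde\xi_k^++b_k$.

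We have $T_kf\prec f$. If $f$ is nonincreasing with values in $[0,1]$, so is $T_kf$, and $\|T_kf-f\|_{L^1}=O(\eps)$. Suppose that $\tilde\xi$ and $\xi[m]$ have the same masses. Induction on $k$, using $\xi_k\ge\beta$ and (\ref{cut}), gives
\begin{equation}\label{close}
|\tilde m-m|=O(\eps),\qquad\tilde\xi_k\prec\xi_k[m].
\end{equation}

Suppose that $\tilde m=\bar m+O(\eps)$ and $p_i>0$. In the variable $\zeta=(y-\nu_i)/(\eps p_i)$, the model in $W_i$ is (\ref{cell}) on an interval of half-length $1/(p_i\sqrt\eps)$ with reflecting ends. Its cuts $z_k=(\tilde m_k-\nu_i)/(\eps p_i)$, $k\in D_i$, are bounded. By the method of images the ends have an exponentially small effect, so
\begin{equation}\label{window}
\int_{W_i}\Lambda[\tilde\xi]=\eps p_ie_i(z)+o(\eps).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{main}(i)]
Fix $z$. Take $p_i=1$ and $p_l=0$ for $l\ne i$. Let $\tilde m_k=\nu_i+\eps z_k$ for $k\in D_i$, and $\tilde m_k=\bar m_k$ otherwise. Let $\xi=\xi[m]$ have the same masses as $\tilde\xi$. Then $m_k=1$ whenever $\bar m_k=1$, so Lemma~\ref{structure}(e) applies to $m$. With $j$ as in Lemma~\ref{structure}(c), relations (\ref{maj}), (\ref{close}) and (\ref{window}) give
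\[
\eps e_i(z)+o(\eps)=\int_0^1\Lambda[\xi]+\sum_{l\in K}\lambda_l(\|\xi_l\|^2-\|\tilde\xi_l\|^2)\ge\lambda_j\|\xi_j-\tilde\xi_j\|^2 .
\]
The values of $\xi_j$ lie in a finite set $Z$ that does not depend on $m$. By Fatou's lemma, $e_i(z)\ge\lambda_j\int_\R\operatorname{dist}(f_j,Z)^2$. The function $f_j$ has distinct limits at $\pm\infty$. These limits, and a Lipschitz bound for $f_j$, do not depend on $z$. Hence $\kappa_i>0$.

If $D_i=\{k\}$, we may take $z_k=0$. For $j>k$, $f_j$ is a constant plus $g_{ij}\Phi(-\zeta/\sqrt{2(t_j-t_k)})$, where $\Phi$ is the standard normal distribution function. Subtract from $\Lambda[f]$ its value on the corresponding step functions, which is zero. The linear terms are odd and integrate to zero. The quadratic terms give (\ref{kappa}), because $\int_\R\Phi(1-\Phi)=1/\sqrt\pi$.
\end{proof}

The next lemma connects this model to the heat flow in $\Omega$. It is a local form of the classical comparison \cite{talenti,bandle}, and we include a proof.

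\begin{lemma}\label{talenti}
Let $f\in L^\infty(\Omega)$ be nonconstant, let $W\Subset(0,1)$ be an open interval, and let $p,\tau>0$. Suppose that each set $\{S_tf>\ell\}$, $0<t\le\tau$, with volume in $W$ has perimeter at least $p$. Let $V\in C([0,\tau]\times\overline W)$ be a classical solution of $V_t=p^2V_{yy}$ for $t>0$. If $U[S_tf](y)\le V(t,y)$ for $t=0$ and for $y\in\partial W$, then this holds on $[0,\tau]\times\overline W$.
\end{lemma}

\begin{proof}
Otherwise, for some $\eta>0$, the continuous function $U[S_tf]-V-\eta t$ has a positive maximum at a point $(t',y')\in(0,\tau]\times W$. The function $w=S_{t'}f$ is analytic and nonconstant. So its level sets are null, and $w^*$ is continuous and strictly decreasing. The function $\phi(\ell)=-\int_{\{w>\ell\}}\Delta w$ is continuous. Put $\ell_0=w^*(y')$.

We have $U[S_tf](y')\ge\int_{\{w>\ell_0\}}S_tf$, with equality at $t'$. Taking the left derivative in time gives $-\phi(\ell_0)\ge V_t+\eta$ at $(t',y')$.

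Let $\ell_1=w^*(y'+\delta)$ with $\delta>0$ small. The coarea formula, the Cauchy--Schwarz inequality and the Neumann condition give
\[
p^2(\ell_0-\ell_1)^2\le\delta\int_{\{\ell_1<w<\ell_0\}}|\nabla w|^2=\delta\int_{\ell_1}^{\ell_0}\phi .
\]
Dividing by $\ell_0-\ell_1$ and integrating in $\delta$, we obtain
\[
U[w](y'+\delta)\ge U[w](y')+\ell_0\delta-\frac{\phi(\ell_0)+o(1)}{2p^2}\,\delta^2 .
\]
At the maximum $V_y=\ell_0$, and therefore $p^2V_{yy}\ge-\phi(\ell_0)\ge V_t+\eta$, a contradiction.
\end{proof}

\subsection{Lower bound for the space-dependent model}

Let $f^\eps$ be $[0,1]$-valued functions with $(f^\eps)^*\to g$ in $L^1$. We say that sets $F^\eps$ are \emph{leading} for $f^\eps$, with volume $y$, if $|F^\eps|\to y$ and $\int_{F^\eps}f^\eps\to U[g](y)$. We usually omit the index $\eps$.

\begin{lemma}\label{gap}
Suppose that $g$ jumps at $\nu\in(0,1)$, and that $F,F'$ are leading for $f$ with volumes $\nu,y$. Then $|F\setminus F'|\to0$ if $y\ge\nu$, and $|F'\setminus F|\to0$ if $y\le\nu$.
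\end{lemma}

\begin{proof}
We may assume $0<y<1$. Choose $g(\nu+)<\ell<g(\nu-)$ and let $G=\{f>\ell\}$. For $\ell'=g(y\pm)$,
\[
\int_{\Omega\setminus F'}(f-\ell')_++\int_{F'}(\ell'-f)_+=\int_\Omega(f-\ell')_+-\int_{F'}(f-\ell')\longrightarrow0 .
\]
If $y\ge\nu$, the choice $\ell'=g(y+)<\ell$ gives $|G\setminus F'|\to0$. If $y\le\nu$, the choice $\ell'=g(y-)>\ell$ gives $|F'\setminus G|\to0$. Both conclusions apply to $F$, so $|F\triangle G|\to0$.
\end{proof}

\begin{lemma}\label{almost}
Let $v^\eps$ be admissible, with $\eps\to0$ and $J(v^\eps)\to J^*(0)$.

(a) For each $k$ we have $\theta_k^*\to\bar\xi_k$ and $(\theta_k^+)^*\to\bar\xi_k^+$ in $L^2$. Also $\|S_{\eps^2t}\theta_k^+-\theta_k^+\|\to0$, uniformly for bounded $t$.

(b) There are sets $F_k=F_k^\eps$ of volume $\bar m_k$ with $v_k-\one_{F_k}\to0$ in $L^1$. They satisfy $|F_k\setminus F_l|\to0$ for each pair in (\ref{nest}). If $k\in D_i$ and $k\le n\in L_i$, then $F_k$ is leading for $\theta_n^+$.
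\end{lemma}

\begin{proof}
By (\ref{sharp}), $m(v^\eps)\to\bar m$. We prove (a) by induction on $k$. The claim for $\theta_k^*$ follows from the preceding date. If $\bar m_k=0$, then $\theta_k^+\to0$. If $\bar m_k=1$, then $\theta_k^+-\theta_k\to0$, and $\theta_k$ is either $\rho$ or $a_{k-1}\theta_{k-1}^++b_{k-1}+o(1)$. This settles these two cases.

Let $k\in D_i$, and take $j$ from Lemma~\ref{structure}(c). Since $\bar m_j<1$, pruning occurs at date $j$ for small $\eps$. Thus $s^2\le\|\theta_j\|^2\le Q_j(m(v^\eps))\to s^2$, and (\ref{maj}) gives $\theta_j^*\to\bar\xi_j$. For $k<n<j$ we have
\[
U[\theta_{n+1}](y)\le a_nU[\theta_n](y)+b_ny,
\]
and $\bar\xi$ satisfies this with equality on $[0,\nu_i]$. Going backwards from $j$, we find $\liminf U[H_k\theta_k^+]\ge U[\bar\xi_k^+]$ on $[0,\nu_i]$. This extends to $[0,1]$, since the left side is nondecreasing and the right side is constant beyond $\nu_i$.

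As $H_k\theta_k^+\prec\theta_k^+\prec\xi_k^+[m(v^\eps)]$, both $U[H_k\theta_k^+]$ and $U[\theta_k^+]$ converge to $U[\bar\xi_k^+]$. By concavity their derivatives converge a.e., and hence in $L^2$. The spectral theorem now gives
\[
\|S_{\eps^2t}\theta_k^+-\theta_k^+\|^2\le\max\{1,t/(2h_k)\}\bigl(\|\theta_k^+\|^2-\|H_k\theta_k^+\|^2\bigr)\to0 .
\]

For (b), let $F_k$ maximize $\int_F\theta_k^+$ among sets of volume $\bar m_k$. By (a), $\int_{\Omega\setminus F_k}v_k\theta_k\to0$ and
\[
\int_{F_k}(1-v_k)\theta_k\le U[\theta_k](\bar m_k)-U[\theta_k^+](\bar m_k)\to0 .
\]
Since $\theta_k\ge\beta$, we get $v_k-\one_{F_k}\to0$. Also $F_k$ is leading for both $\theta_k$ and $\theta_k^+$.

Let $k\in D_i$ and $k\le n\in L_i$ with $n<N$, and suppose that $F_k$ is leading for $\theta_n^+$. By (a) it is leading for $\theta_{n+1}$. As $\bar\xi_{n+1}$ jumps at $\nu_i$, Lemma~\ref{gap} shows that
\begin{equation}\label{order}
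F_k\text{ and }F_{n+1}\text{ are asymptotically nested, in the order of their volumes.}
\end{equation}
If $n+1\in L_i$, it follows that $F_k$ is leading for $\theta_{n+1}^+$. Induction proves the last claim of (b), and also (\ref{order}) for all such $n$.

It remains to treat a pair $(k,l)$ in (\ref{nest}), and we may assume $0<\bar m_k<1$. If $k<l$, apply (\ref{order}). If $l<k$, let $n$ minimize $\bar m$ on $[l,k-1]$. Then $|F_n\setminus F_l|\to0$ by induction on $k-l$. Moreover $|F_k\setminus F_n|\to0$: this is trivial if $\bar m_n=1$, and is an instance of (\ref{order}) otherwise.
\end{proof}

\begin{proposition}\label{lower}
Let $v^\eps$ be admissible, with $\eps\to0^+$ and $J(v^\eps)\le J^*(0)+O(\eps)$. Along a subsequence, $v_k^\eps\to\one_{E_k}$ in $L^1$ for some $E\in\mathcal A$, and $\liminf(J(v^\eps)-J^*(0))/\eps\ge\mathcal F(E)$.
\end{proposition}

\begin{proof}
For $n\in L_i$ and small $\eps$, Lemma~\ref{almost}(a) shows that $\theta_n^+$ is nonconstant. Let $P_i^\eps$ be the infimum of the perimeters of the sets
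\begin{equation}\label{levels}
\{S_t\theta_n^+>\ell\},\qquad n\in L_i,\quad0<t\le\eps^2h_n,
\end{equation}
whose volume lies in $W_i$. Along a subsequence $P_i^\eps\to P_i\le\infty$, and $P_i>0$ by the relative isoperimetric inequality. Fix $0<p_i<P_i$, and let $\tilde\xi$ be the comparison model with the same masses as $v^\eps$. By (\ref{sharp}) and (\ref{close}), its cuts satisfy $\tilde m=\bar m+O(\eps)$.

We claim that $\theta_k\prec\tilde\xi_k$ for all $k$. If this holds at $k$, then $\theta_k^+\prec\tilde\xi_k^+$ by (\ref{cut}). Let $V(t,y)$ be the integral over $(0,y)$ of the flow defining $T_k$, started at $\tilde\xi_k^+$. Outside the windows, $V$ does not depend on $t$. The same is true in $W_i$ if $k\notin L_i$, since $\tilde\xi_k^+$ is then constant there. At all these points $U[S_t\theta_k^+]\le U[\theta_k^+]\le V$. In the remaining windows $V_t=p_i^2V_{yy}$, and Lemma~\ref{talenti} applies. Hence $H_k\theta_k^+\prec T_k\tilde\xi_k^+$, and the claim follows.

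In particular $\|\tilde\xi_j\|\ge\|\theta_j\|\ge s$ for $j\in K$, so
\[
J(v^\eps)-J^*(0)\ge\int_0^1\Lambda[\tilde\xi].
\]
Let $m'_k=\tilde m_k$ if $\bar m_k\in\{0,1\}$, and $m_k'=\bar m_k$ otherwise. Then $\xi[m']$ equals $\tilde\xi$ outside the windows and $\bar\xi$ inside them. So the integral of $\Lambda[\tilde\xi]$ outside the windows is $\int_0^1\Lambda[\xi[m']]$. This is nonnegative by Lemma~\ref{structure}(e): if $k\ge1$ and $Q_k(\bar m)<s^2$, then $\|\theta_k\|<s$ for small $\eps$, so $v_k=1$ and $m_k'=1$. By (\ref{window}),
\[
\liminf\frac{J(v^\eps)-J^*(0)}\eps\ge\sum_i\kappa_ip_i .
\]
Let $p_i\uparrow P_i$. Since $\kappa_i>0$, each $P_i$ is finite.

Choose sets (\ref{levels}) with volume in $W_i$ and perimeter tending to $P_i$. Along a further subsequence their date $n$ is fixed, and they converge to a set $E^i$ with $\Per(E^i)\le P_i$. By Lemma~\ref{almost}(a) they are leading for $\theta_n^+$. By Lemma~\ref{almost}(b), so is $F_k$ for $k=\min D_i$. Lemma~\ref{gap} gives $F_k\to E^i$. Lemma~\ref{almost}(b) then gives the convergence of all the $v_k^\eps$, together with (\ref{nest}).
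\end{proof}

\subsection{Upper bound for the space-dependent model}

Call $E\in\mathcal A$ \emph{smooth} if $E^i=G_i\cap\Omega$, where the $G_i\subset\R^d$ are bounded smooth open sets with two properties. First, $\partial G_i$ meets $\partial\Omega$ and each other $\partial G_l$ in $\mathcal H^{d-1}$-null sets. Second, $\overline G_i\subset G_l$ whenever $i\ne l$ and (\ref{nest}) requires $E^i\subset E^l$.

\begin{lemma}\label{density}
The infimum of $\mathcal F$ on $\mathcal A$ is finite and equals its infimum over smooth families.
\end{lemma}

\begin{proof}
Cutting $\Omega$ by parallel hyperplanes shows finiteness. Let $\mathcal F(E)<\infty$, and consider the atoms of positive measure of the algebra generated by the $E^i$. In each atom choose a density point, and center there a ball whose volume is $\delta$ times that of the atom. For small $\delta$ these balls are disjoint and lie in $\Omega$. Their union $O$ satisfies $|E^i\cap O|/\delta\to\nu_i$. In each ball, replace $E^i$ by the concentric ball that occupies the fraction $|E^i\cap O|/\delta$. This preserves volumes and inclusions, and adds $O(\delta^{(d-1)/d})$ to the perimeters. The new spheres are distinct. We may therefore assume that there are fields $X_l\in C_c^\infty(\Omega;\R^d)$ for which $(\int_{E^i}\operatorname{div}X_l)_{i,l}$ is the identity matrix.

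Extend each $\one_{E^i}$ across $\partial\Omega$ by local reflection \cite[Proposition~3.21]{AFP} and mollify. Both operations preserve order. We obtain $\psi_i^n\in C_c^\infty(\R^d)$ with $\psi_i^n\to\one_{E^i}$ in $L^1(\Omega)$ and $\int_\Omega|\nabla\psi_i^n|\to\Per(E^i)$. By the coarea formula and lower semicontinuity, along a subsequence $\Per\{\psi_i^n>\tau\}\to\Per(E^i)$ for a.e.\ $\tau\in(0,1)$. Choose such levels $\tau_1>\dots>\tau_r$ that are regular values for every $n$, avoiding successively the countably many levels that give a non-null intersection. The sets $G_i^n=\{\psi_i^n>\tau_i\}$ have all the required properties, except that their volumes in $\Omega$ only tend to $\nu_i$.

Finally, apply the diffeomorphism $x\mapsto x+\sum\eta_lX_l(x)$ to all these sets. Their volumes, as functions of $\eta$ near $0$, converge in $C^1$ to a map whose differential at $0$ is the identity. By the inverse function theorem, some $\eta^n\to0$ restores the volumes exactly. The perimeters change by $o(1)$.
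\end{proof}

\begin{proposition}\label{upper}
$\limsup_{\eps\to0}(J^*(\eps)-J^*(0))/\eps\le\inf_{\mathcal A}\mathcal F$.
\end{proposition}

\begin{proof}
Let $E$ be smooth, and let $\theta^0$ denote the states of $v_k=\one_{E_k}$ for $\eps=0$. Recall that $\int\Lambda[\theta^0]=0$ and $\|\theta_k^0\|^2=Q_k(\bar m)$. Let $d_i$ be the signed distance to $\partial G_i$, negative inside. Fix cuts $z^i=(z_k)_{k\in D_i}$ and real numbers $\eta_i$, and set
\[
v_k=\one_{\{d_i<\eps(z_k+\eta_i)\}}\ \text{ for }k\in D_i,\qquad v_k=\bar m_k\ \text{ otherwise}.
\]
On a bounded Lipschitz domain, the kernel of $S_t$ is at most $Ct^{-d/2}e^{-|x-x'|^2/(Ct)}$ for $t\le1$ \cite[Theorem~3.2.9]{davies}. By induction on $k$,
\begin{equation}\label{tail}
|\theta_k-\theta_k^0|+|\theta_k^+-\theta_k^{0,+}|\le C\exp\bigl(-\min_i|d_i|/(C\eps)\bigr).
\end{equation}

Let $q\in\partial G_i\cap\Omega$ lie on no other $\partial G_l$, and let $\mathbf n$ be the outer normal at $q$. Let $k_-$ be the last date before $D_i$ with $\bar m_k<\nu_i$, and $k_+$ the first such date after $D_i$. If one of them does not exist, use $0$ or $N$ respectively. For $k\in[k_-,k_+]\setminus D_i$, condition (\ref{nest}) and smoothness show that $v_k$ equals the constant $\chi_k$ of (\ref{cell}) near $q$.

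Now rescale by $x=q+\eps x'$. By interior regularity and uniqueness of bounded solutions of the heat equation in $\R^d$, each diffusion step converges locally uniformly to the heat flow in $\R^d$. So for $k\in L_i$ and a.e.\ $\zeta$, the values of $\theta_k^+$ and $\theta_{k+1}$ at $q+\eps\zeta\mathbf n$ converge to $f_k^+(\zeta-\eta_i)$ and $f_{k+1}(\zeta-\eta_i)$. The corresponding states $\theta^0$ take the values of $\bar\xi$ at $\nu_i\pm$ on the two sides of $\partial G_i$. For $k\notin L_i$, the states $\theta_k^+$ and $\theta_{k+1}$ converge instead to the locally constant values of $\theta^0$, and $f_k^+,f_{k+1}$ are constant too.

We integrate in normal coordinates around the surfaces $\partial G_i$, using (\ref{tail}) and dominated convergence. This gives
\begin{align*}
\int_\Omega\Lambda[\theta]&=\eps\sum_i\Per(E^i)\,e_i(z^i)+o(\eps),\\
\|\theta_j\|^2-s^2&=\eps\Bigl(R_j+\sum_iB_{ji}\Per(E^i)\,\eta_i\Bigr)+o(\eps),\qquad j\in K,
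\end{align*}
where $R_j$ does not depend on $\eta$. Given $\delta>0$, Lemma~\ref{structure}(b) lets us choose $\eta$ so that each bracket equals $\delta$. The strategy is then admissible for small $\eps$, because every other date $k\ge1$ has $v_k=1$ or $Q_k(\bar m)>s^2$. By (\ref{lag}), its cost is
\[
J^*(0)+\eps\sum_i\Per(E^i)e_i(z^i)+\eps\delta\sum_j\lambda_j+o(\eps).
\]
Let $\delta\to0$, take the infimum over the $z^i$, and apply Lemma~\ref{density}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(ii) and (iii)]
By Proposition~\ref{upper}, Proposition~\ref{lower} applies to any sequence of optimal strategies. The resulting limit satisfies $\mathcal F(E)\le\inf_{\mathcal A}\mathcal F$, so it is a minimizer, and (ii) holds along the subsequence. Since the original sequence was arbitrary, (ii) follows.
\end{proof}

\section{Model examples}\label{examples}

\subsection{A shrinking sentinel}

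Let $M_0=\rho$ and $M_{k+1}=a_kM_k+b_k$ be the inhibition rates without pruning. Assuming $b_k<s<M_{k+1}$, put
\[
\hat m_k=\frac{s^2-b_k^2}{M_{k+1}^2-b_k^2}\quad(k<N),\qquad\hat m_N=0,\qquad\hat\mu_k=M_k\hat m_k .
\]

\begin{proposition}\label{explicit}
Suppose that all $\gamma_k>0$, that $\hat m_0>\dots>\hat m_{N-1}$, and that for $k<N$ we have $b_k<s<M_{k+1}$ and $\gamma_k\hat\mu_k+\gamma_{k+1}\hat\mu_{k+1}<\gamma_{k+1}b_k$. Then (H3) holds with $\bar m=\hat m$. The limiting problem is to minimize
\[
\sum_{k=0}^{N-1}\gamma_kM_k\,\frac{M_{k+1}-b_k}{M_{k+1}+b_k}\sqrt{\frac{2h_k}\pi}\;\Per(E_k)
\]
over sets $E_0\supset\dots\supset E_{N-1}$ with $|E_k|=\hat m_k$.
\end{proposition}

\begin{proof}
Since $0\le\xi_k^+\le M_k$,
\begin{equation}\label{second}
Q_{k+1}\le b_k^2+(M_{k+1}^2-b_k^2)\mu_k/M_k,
\end{equation}
with equality exactly when $\xi_k^+$ takes only the values $0$ and $M_k$. This is the case for $\hat m$, which is therefore feasible. Let $m$ be feasible. If $\mu_k<\hat\mu_k$, then $k<N$ and $Q_{k+1}<s^2$. Hence $m_{k+1}=1$ and $\mu_{k+1}\ge b_k$. So each negative term of $\sum\gamma_k(\mu_k-\hat\mu_k)$ is strictly outweighed by the next term, and $\hat m$ is the unique minimizer. As $r=N$, (H3) holds.

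Near $\hat m$, within the face $m_N=0$, equality holds in (\ref{second}). Thus $\lambda_{k+1}=\gamma_kM_k/(M_{k+1}^2-b_k^2)$. Among the $\bar\xi_j$, only $\bar\xi_{k+1}$ jumps at $\hat m_k$, and its jump is $M_{k+1}-b_k$. Now apply (\ref{kappa}).
\end{proof}

For constant data the hypotheses hold if
\begin{equation}\label{range}
b<\rho<1,\qquad0<s^2-b^2\le a^2b\rho/2,
\end{equation}
since $M_k$ is then strictly increasing and $\hat\mu_k=(s^2-b^2)/(a^2M_k+2ab)<b/2$ for $k<N$. For example, take weekly dates over one year, with $\alpha=1$, $\rho=0.4$ and $s=0.06$. The sentinel then shrinks from about $1.9\%$ to about $0.5\%$ of the plantation, and is removed at the last date.

In the unit square, the sets of least relative perimeter with area $\nu<1/\pi$ are the quarter-disks at the corners. This follows by reflection from the case of the flat torus \cite{HHM}. Hence, if $\hat m_0<1/\pi$ in Proposition~\ref{explicit}, every limit of optimal strategies spares concentric quarter-disks at a single corner, and $\Per(E_k)=\sqrt{\pi\hat m_k}$.

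\subsection{A sentinel that is cut twice}

The sets $D_i$ need not be singletons. Let $N=2$, $b_1<s<\min(b_0,M_2)$, all $\gamma_k>0$, and $\gamma_2b_1>\gamma_0\rho+\gamma_1M_1$. Comparison with $m=(1,1,0)$ shows that a minimizer has $m_2=0$ and $Q_2\ge s^2$. By (\ref{second}), $\mu_1\ge M_1\hat m_1$, with equality exactly when $m_0\ge m_1=\hat m_1$. As the linear programs have finitely many vertices, the unique minimizer for small $\gamma_0$ is $(\hat m_1,\hat m_1,0)$. Here $K=\{2\}$, so (H3) holds, and $D_1=\{0,1\}$. The minimization over $z$ in the definition of $\kappa_i$ is thus relevant on an open set of data.

\subsection{Comparison with the averaged model}

Take constant data with $T$, $\alpha$, $c$ and $\rho<1$ fixed. Let $N\to\infty$ and $s^2=\rho b/4$, so that $b$ and $\gamma$ are of order $1/N$. Here $J_c$ is the optimal cost without a threshold. Condition (\ref{range}) holds for large $N$, and so $J^*(0)-J_c\le\gamma Nb/2=O(1/N)$.

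In the averaged model, split the dates into runs, starting a new run whenever pruning occurs. In each run $\mu_k$ is nonnegative, increasing and concave. A run that ends with $\mu_k\ge s-b$ therefore has mean at least $(s-b)/2$. By (\ref{adm}), only the last run can fail to end in this way, and it then has at most $1+s/(b(1-s))=O(\sqrt N)$ terms. Hence $J_{\rm av}-J_c$ is at least of order $N^{-1/2}$. Taking $\eps$ small for each $N$, we see from Theorem~\ref{main}(ii) that averaging can overestimate the price of the threshold by an arbitrarily large factor.

\section{Discussion}\label{discussion}

A positive threshold changes the picture obtained in \cite{FT} for a uniform plantation in three ways. First, uniform pruning can be suboptimal at every diffusivity, as Proposition~\ref{av} and Theorem~\ref{bang} show. Second, for weak diffusion the appropriate finite-dimensional substitute for the spatial model is the reduced model (\ref{red}), which records the distribution of the infection as well as its mean. Third, for regular data the reduced model fixes the volumes of the sentinels and their inclusions, while vanishing diffusion selects shapes of least weighted perimeter.

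We have kept the chemical control fixed, and the expansion of the cost is not claimed to be uniform in the number of dates. Data that violate (H3), and inhibition pressures that vary in space, remain to be studied.

\begin{thebibliography}{99}
\bibitem{AB} G. Alberti and G. Bellettini, A non-local anisotropic model for phase transitions: asymptotic behaviour of rescaled energies, \emph{European J. Appl. Math.} 9 (1998).
\bibitem{almeida} L. Almeida, A. Jacob de Cordemoy, A. Moussa and N. Vauchelet, Analysis of a toy model for optimal crop protection, arXiv:2410.11733.
\bibitem{AFP} L. Ambrosio, N. Fusco and D. Pallara, \emph{Functions of Bounded Variation and Free Discontinuity Problems}, Oxford University Press, 2000.
\bibitem{bandle} C. Bandle, On symmetrizations in parabolic equations, \emph{J. Analyse Math.} 30 (1976).
\bibitem{BCS} A. Bressan, M. T. Chiri and N. Salehi, On the optimal control of propagation fronts, \emph{Math. Models Methods Appl. Sci.} 32 (2022).
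\bibitem{BMS} A. Bressan, E. M. Marchini and V. Staicu, Optimally controlled moving sets with geographical constraints, arXiv:2502.05968.
\bibitem{davies} E. B. Davies, \emph{Heat Kernels and Spectral Theory}, Cambridge University Press, 1989.
\bibitem{EO} S. Esedo\u{g}lu and F. Otto, Threshold dynamics for networks with arbitrary surface tensions, \emph{Comm. Pure Appl. Math.} 68 (2015).
\bibitem{fotsa} D. Fotsa, E. Houpa, D. B\'ekoll\'e, C. Thron and M. Ndoumb\'e, Mathematical modelling and optimal control of anthracnose, \emph{Biomath} 3 (2014); arXiv:1307.1754.
\bibitem{FT} D. J. Fotsa Mbogne and C. Thron, Optimal control of anthracnose using mixed strategies, \emph{Math. Biosci.} 269 (2015); arXiv:1406.3811. Statement numbers refer to the arXiv version.
\bibitem{HHM} H. Howards, M. Hutchings and F. Morgan, The isoperimetric problem on surfaces, \emph{Amer. Math. Monthly} 106 (1999).
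\bibitem{LM} G. Leoni and R. Murray, Second-order $\Gamma$-limit for the Cahn--Hilliard functional, \emph{Arch. Ration. Mech. Anal.} 219 (2016); arXiv:1503.07272.
\bibitem{mazari} I. Mazari, The bang-bang property in some parabolic bilinear optimal control problems via two-scale asymptotic expansions, arXiv:2111.04796.
\bibitem{MNP} I. Mazari, G. Nadin and Y. Privat, Optimisation of the total population size for logistic diffusive equations: bang-bang property and fragmentation rate, arXiv:2105.10169.
\bibitem{MRB} I. Mazari and D. Ruiz-Balet, A fragmentation phenomenon for a nonenergetic optimal control problem: optimization of the total population size in logistic diffusive models, \emph{SIAM J. Appl. Math.} 81 (2021).
\bibitem{MPPP} M. Miranda Jr., D. Pallara, F. Paronetto and M. Preunkert, Short-time heat flow and functions of bounded variation in $\R^N$, \emph{Ann. Fac. Sci. Toulouse Math.} 16 (2007).
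\bibitem{modica} L. Modica, The gradient theory of phase transitions and the minimal interface criterion, \emph{Arch. Rational Mech. Anal.} 98 (1987).
\bibitem{talenti} G. Talenti, Elliptic equations and rearrangements, \emph{Ann. Scuola Norm. Sup. Pisa Cl. Sci.} (4) 3 (1976).
\end{thebibliography}

\end{document}
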